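# Formation capacity of all-to-all reciprocal repulsive coupling on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone repulsive coupling gives $N$ all-to-all connected agents on the circle one attracting formation for each of their $(N-1)!$ cyclic orders. Here we determine how many formations can be prescribed at once when each pair of agents shares its own odd monotone barrier function. For independent, uniformly random targets, the threshold is $(1+o(1))\,N\ln N/(4\ln\ln N)$. This is smaller, by the factor $\ln\ln N$, than the threshold suggested by counting degrees of freedom.

## I. INTRODUCTION

Consensus algorithms on the circle often have many attractors [1]. Mostajeran, Lee, Van Goffrier and Sepulchre [2] used differential positivity [3] to organize this multistability. Their monotone barrier couplings divide the torus into invariant regions, each with one attracting formation. They counted the regions for several graphs and showed how to place one formation at a prescribed target. Lee, Mostajeran and Van Goffrier [4], motivated by central pattern generators, then studied the assignment of several patterns under a node-wise coupling law. These works lead to a basic question: How many of the formations of a monotone network can its designer prescribe at the same time?

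Capacity questions of this kind go back to Cover [5] and Gardner [6]. Oscillator networks with Hebbian couplings store at most of order $N$ random patterns [7], [8]. The exponentially many patterns of [9] are dictated by the graph and cannot be prescribed. Song and Benna [10] found numerically that tunable monotone nonlinearities raise the capacity of a single neuron. If the two directions of a link can be designed separately, the network problem splits into such single-agent problems. We consider *reciprocal* links, whose two ends feel opposite forces, as they do whenever the interaction comes from a pair potential. The design equations of all agents are then coupled, and their coefficients are dependent. The corresponding problem for neural networks was studied by the replica method in [11].

There is a natural guess for the answer. The values that an odd monotone function can take at $P$ points form a Weyl chamber, whose statistical dimension is about $\frac12\ln P$. For constraints in general position, this dimension determines the feasibility threshold [12], [13]. With about $N^2/2$ links and $NP$ equations, one expects a capacity of $\frac14N\ln N$.

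In this paper, we prove that for all-to-all reciprocal repulsive coupling and uniformly random targets the capacity is instead
$$P_N=\frac{N\ln N}{4\ln\ln N}.$$
In Section II, we state the result and reduce it to the existence of expansive motions. In Section III, we construct such a motion above capacity. In Section IV, we show that there is none below capacity. We end with the limits of the result.

## II. MONOTONE DESIGN AND EXPANSIVE MOTIONS

### A. The design problem

We measure angles in turns and identify $\mathbb T=\mathbb R/\mathbb Z$ with $(-\frac12,\frac12]$. Consider
$$\dot\theta_i=\omega_i+\sum_{j\ne i}g_{ij}(\theta_i-\theta_j),\qquad i=1,\dots,N.\tag{1}$$
The couplings are *admissible* if $g_{ij}=g_{ji}$ and each is odd, $1$-periodic and smooth on $(0,1)$, with $g_{ij}'<0$ and $g_{ij}(0^+)=+\infty$. These are the repulsive couplings of [2], with the argument reversed and reciprocity imposed. By [2], each cyclic order is forward invariant, and its trajectories converge to one phase-locked formation. Summing (1) shows that the common frequency is the mean $\bar\omega$ of the $\omega_i$.

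Let $\theta^1,\dots,\theta^P\in\mathbb T^N$ be target formations, and put $x_{ij}^\mu=\theta_i^\mu-\theta_j^\mu$. Any family of odd functions $g_{ij}=g_{ji}$ produces the forces
$$(Ag)_i^\mu=\sum_{j\ne i}g_{ij}(x_{ij}^\mu).$$
The targets are *assignable* if $Ag=y$ for some admissible $g$, where $y_i^\mu=y_i=\bar\omega-\omega_i$. Each target then attracts, up to rotation, every initial state with its cyclic order.

**Theorem 1.** *Fix $\delta\in(0,1)$. Let the targets be independent and uniform on $\mathbb T^N$, and let $N\to\infty$.*

*(a) If $P\le(1-\delta)P_N$, then with probability tending to one the targets are assignable for every $\omega\in\mathbb R^N$.*

*(b) If $P\ge(1+\delta)P_N$ and $\omega$ does not depend on the targets, then with probability tending to one they are not assignable.*

### B. Expansive motions

Let $u_s(x)=\operatorname{sgn}(x)\mathbf 1_{\{|x|\le s\}}$. For a displacement $\lambda=(\lambda_i^\mu)$ of all agents in all targets, define
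$$Z_{ij}(s)=\sum_\mu u_s(x_{ij}^\mu)(\lambda_i^\mu-\lambda_j^\mu).$$
This is the total rate at which $i$ and $j$ separate in those targets where they are within distance $s$. Borrowing a term from rigidity theory [14], we call $\lambda$ *expansive* if $Z_{ij}(s)\ge0$ for all $i\ne j$ and $0<s\le\frac12$. It is *trivial* if $\lambda_i^\mu$ does not depend on $i$.

**Proposition 1.** *Almost surely the following hold. If every expansive motion is trivial, the targets are assignable for every $\omega$. If an expansive motion satisfies $\langle\lambda,y\rangle\le0$ and $Z_{ij}(\frac12)>0$ for some pair, they are not assignable.*

*Proof.* On each link the distances $|x_{ij}^\mu|$ are distinct and lie in $(0,\frac12)$. An admissible function can take any positive, strictly decreasing values at these distances, and no others. Hence, on the data, the admissible functions are the combinations of the $P$ steps $u_s$, $s=|x_{ij}^\mu|$, with strictly positive coefficients.

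The forces of such a step have inner product $Z_{ij}(s)$ with $\lambda$, which proves the second claim. If only trivial motions are expansive, Farkas' lemma shows that these forces generate, as a cone, the whole space $\{r:\sum_ir_i^\mu=0\text{ for all }\mu\}$. Their strictly positive combinations form the relative interior of this cone, which is the same space. ∎

In particular, the couplings can be found by linear programming whenever they exist.

*Remark 1.* The following heuristic explains $P_N$. Put $\alpha=P/N$, and displace each agent by a repulsive field generated by the others. A close pair tends to separate because of its own contribution, while third agents add noise. If the field has energy about $e^{L(t)}$ below the scale $e^{-t}$, a constraint at that scale fails with probability about $e^{-4\alpha|L'(t)|}$. Failures can be repaired when this probability is below $e^{-L}$. So $L$ must decay at least as fast as $e^{-t/4\alpha}$. It can fall from order $\alpha$ to order one, and it has to last for $\ln N$ scales. The borderline is $4\alpha\ln\alpha=\ln N$.

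### C. Probabilistic conventions

Throughout, $\ell=\ln N$, $\alpha=P/N$, and $\eta>0$ is a constant that is small in terms of $\delta$. Positive constants $c,C$ may depend on $\delta$ and $\eta$, while the constant in $O(\eta)$ is absolute. Other symbols are local to Sections III and IV.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$, uniformly in its indices. Following [15], we write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\epsilon Y$ w.o.p. for every $\epsilon>0$. We use this only for polynomially bounded variables and for $Y\ge N^{-C}$. Such bounds are preserved by conditional expectation when $Y$ is deterministic.

**Lemma 1.** *Let $X$ be a Hilbert-space-valued sum of martingale differences $d_a$. Alternatively, let $X=\sum_{a\ne b}d_{ab}(X_a,X_b)$, where the $X_a$ are independent and each $d_{ab}$ is centered in both arguments. If $\sum\|d\|^2\prec Y^2$ with $Y$ deterministic, then $\|X\|\prec Y$.*

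*Proof.* Burkholder's inequality [16] gives $\mathbb E\|X\|^p\le C_p\mathbb E(\sum\|d\|^2)^{p/2}$ for martingales and $p\ge2$. In the second case we decouple [17]. The sum $X$ is four times the average of $\sum_{a\in S,\,b\notin S}d_{ab}$ over all index sets $S$, and two applications of Burkholder's inequality give the same bound. Markov's inequality finishes the proof. ∎

We also use the lemma when its independence and centering hypotheses hold conditionally on other variables. By the Doob martingale, it has the following consequence. If resampling any one of $P$ independent inputs changes $X$ by $O_\prec(Y)$, then $X-\mathbb EX\prec\sqrt P\,Y$.

## III. AN EXPANSIVE MOTION ABOVE CAPACITY

Deleting targets preserves assignability, so for part (b) we may assume $\alpha=(1+\delta+o(1))\ell/(4\ln\ell)$.

### A. A mean-field displacement

Put $\tau=(1+\delta/2)\ell/\ln\ell$, and define $\gamma>0$ by $1-2\gamma=1/(1+\delta/2)$. Set
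$$s_0=\frac1{4N},\quad s_1=\frac{\ell^3}N,\quad s_2=\frac{\ell^{30}}N,\quad s_3=\frac{\ell^{100}}N,\quad K=\ell^9.$$
For $0<x\le\frac12$, let
$$L(x)=\ell^{1-\gamma}(x+s_2)^{1/\tau},\qquad\psi(x)=(x+s_2)^{-1/2}e^{L(x)/2}.$$
Extend $\psi$ oddly to $(-\frac12,\frac12)$, and write $\psi_0=\psi(0^+)$.

We have $\ell^\gamma\le L\le\ell^{1-\gamma}=o(\tau)$. Hence $d\ln\psi/d\ln(x+s_2)=-\frac12+o(1)$ and $|\psi'|\le\psi_0/s_2$. Also $\psi(\frac12)=N^{o(1)}$ and $N\ell^{-30}\le\psi_0^2\le N^{1+o(1)}$. The margin we aim for is the increasing function $M(s)=Ps\psi(s)$. For $s\ge s_0$ it satisfies
$$M(s)\ge c\psi_0P\min(s,s_2),\qquad M(s)\ge c\psi_0\sqrt{Ps}.\tag2$$

**Lemma 2.** *Let $v(x)=\int_{\mathbb T}(\psi(a+x)-\psi(a))^2da$. Uniformly for $0<x\le s\le\frac12$,*
$$v(x)\le(4+o(1))\,s\psi(s)^2\tau/L(s).$$

*Proof.* The function $s\psi(s)^2/L(s)$ is increasing, so we may take $s=x$. Clip $\psi$ at the levels $\pm\psi(x/2)$. The increment of the clipped function has squared norm at most $Cx\psi(x)^2$. To see this, use its size within distance $2x$ of the jumps at $0$ and $\frac12$, and use $|\psi'(a)|\le|\psi(a)/a|$ elsewhere. The part removed by clipping is supported in $[-x/2,x/2]$, so its support is disjoint from that of its translate. Its increment therefore has squared norm at most $4\int_0^x\psi^2$.

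If $x\ge s_2\ln\ell$, then
$$\int_0^x\psi^2=\tau\int_{L(0)}^{L(x)}\frac{e^L}L\,dL\le(1+o(1))\frac{x\psi(x)^2\tau}{L(x)}.$$
For smaller $x$ the same bound follows from $\int_0^x\psi^2\le(1+\ln\ell)x\psi(x)^2$. Since $\tau/L\to\infty$, the clipped function is negligible. ∎

Split the targets into a set $H_1$ of size $\lfloor(1-\eta)P\rfloor$ and its complement $H_2$. Let $Z^0_{ij}$ correspond to the displacement that equals $\sum_{l\ne i}\psi(x_{il}^\mu)$ on $H_1$ and zero on $H_2$. Divide $[s_0,\frac12]$ into $O(\ell)$ intervals $[s,s']$ with $1+\eta/2\le s'/s\le1+\eta$, taking $s_3$ as an endpoint. An interval is *bad* for the link $ij$ if $Z_{ij}^0<\eta M(s)$ somewhere in it.

**Lemma 3.** *An interval $[s,s']$ is bad for a given link with probability at most $e^{-cL(s)}$. If $s\ge s_3$, the probability is at most $e^{-(1+c)L(s)}$.*

*Proof.* Condition on the phases of $i$ and $j$, and write $x^\mu=x_{ij}^\mu$. A target with $|x^\mu|\le u$ contributes to $Z^0_{ij}(u)$ the amount
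$$2\psi(|x^\mu|)+\sum_{l\ne i,j}\operatorname{sgn}(x^\mu)\big(\psi(x_{il}^\mu)-\psi(x_{jl}^\mu)\big).\tag3$$
The terms indexed by $(\mu,l)$ are independent and centered. They are bounded by $2\psi_0$ and have variance $v(|x^\mu|)$.

Let $L=L(s)$ and $\vartheta=L/(\tau Ns\psi(s))$. Since $Ns\ge\frac14$, we have $\vartheta\psi_0=o(1)$ and $\vartheta^2Nv(x)=o(1)$ for $x\le s'$. Doob's inequality for the exponential of the centered sum bounds the conditional probability by
$$e^{\vartheta\eta M(s)}\prod_{\mu\in H_1}\exp\Big(-2\vartheta\psi(|x^\mu|)\mathbf 1_{\{|x^\mu|\le s\}}+\big(\tfrac12+o(1)\big)\vartheta^2Nv(|x^\mu|)\mathbf 1_{\{|x^\mu|\le s'\}}\Big).$$
Each exponent in the product is $o(1)$. Averaging over the $x^\mu$, the logarithm of the probability is therefore at most
$$\vartheta\eta M(s)-|H_1|\Big[(4-o(1))\vartheta\int_0^s\psi-(1+o(1))\vartheta^2N\int_0^{s'}v\Big].$$

For $s\ge s_3$ we have $\int_0^s\psi\ge(2-o(1))s\psi(s)$. Lemma 2 then gives the bound $-(8-4-O(\eta))\alpha L/\tau$. This suffices, because $4\alpha/\tau\to(1+\delta)/(1+\delta/2)>1$. For arbitrary $s$, use $\vartheta/2$ and $\int_0^s\psi\ge s\psi(s)$ to obtain $-(2-1-O(\eta))\alpha L/\tau$. ∎

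### B. Repairing the bad links

Call a link *flagged* if it has a bad interval below $s_3$. For the other scales, put
$$g_{ij}=K\sum_{\text{bad }[s,s'],\ s\ge s_3}\psi(s)u_s.$$
Since $s\psi(s)^2\le e^{L(s)}$, Lemma 3 provides a number $\beta=e^{-c\ell^\gamma}$ such that the probability of a flag and $\mathbb E\|g_{ij}\|_2^2$ are both at most $\beta^3$. Note that $\beta\ell^C\to0$ for every $C$.

Call agent $i$ *heavy* if it has more than $\beta N$ flagged links or if $\sum_j\|g_{ij}\|_2^2>\beta N$. By two applications of Markov's inequality, there are at most $\beta N$ heavy agents with probability $1-o(1)$. We work on this event. On links that meet a heavy agent, remove the flags and set $g_{ij}=0$. Put $c_l=K$ for heavy agents and $c_l=1/K$ for the others. All these choices depend only on $H_1$.

Call a link *exposed* if $|x_{ij}^\mu|>s_0$ for every $\mu\in H_2$. This depends only on $H_2$ and has probability at most $e^{-\eta\alpha/2}\le\beta/2$. The phase differences at one agent are independent, so w.o.p. each agent has at most $\beta N$ exposed links.

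In a target from $H_1$, two agents are *partners* if their link is exposed. In a target from $H_2$, they are partners if it is flagged. Let $S^\mu$ be the set of agents that have a partner within distance $s_3$ in target $\mu$, and let $\chi(x)=\operatorname{sgn}(x)(1-|x|/2s_3)_+$. Define
$$\lambda_i^\mu=K\psi_0\sum_{l\in S^\mu}\chi(x_{il}^\mu)-N^{1/10}\operatorname{sgn}y_i+
\begin{cases}\sum_{l\ne i}\psi(x_{il}^\mu),&\mu\in H_1,\\[2pt]\sum_{l\ne i}\big(c_l\psi(x_{il}^\mu)+g_{il}(x_{il}^\mu)\big),&\mu\in H_2.\end{cases}\tag4$$
Given either group of targets, the vectors $\lambda^\mu$ of the other group are independent. Each group is estimated below under this conditioning.

### C. Proof of Theorem 1(b)

Fix a link $ij$. The terms of (4) with $l\in\{i,j\}$, which we call *direct*, contribute nonnegatively to $Z_{ij}$. We first bound the other terms. All the bounds hold w.o.p., and they hold for all $s$ at once because $Z_{ij}$ has at most $P$ jumps. Call a target *active* at scale $s$ if $|x^\mu|\le s$. For $s\ge s_1$, each group has between $cPs$ and $CPs$ active targets. At scale $s_1$ there are at most $\ell^4$.

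*1) The terms containing $\psi$.* Each summand in (3) is at least $-d_l$, where $d_l$ is the total decrease of $\psi$ along the short arc between $x_{jl}^\mu$ and $x_{il}^\mu$. Given the phases of $i$ and $j$,
$$\mathbb Ed_l=2\psi_0|x^\mu|,\qquad0\le d_l\le b(|x^\mu|),\qquad b(s):=\psi_0\min(2,s/s_2)+2\psi(\tfrac12).$$
Put $\kappa=1$ on $H_1$ and $\kappa=1/K$ on $H_2$. We have $\sum c_l=(1+o(1))N/K$ and $\ell^2Kb(s_1)=o(\psi_0/K)$. By Chernoff's bound, a target with $|x^\mu|\le s_1$ therefore contributes at least
$$\kappa\psi_0\big(2-3N|x^\mu|-o(1)\big)\tag5$$
through its $\psi$ terms, including the direct ones.

For $s\ge s_1$, use Lemma 2, $\tau\le4\alpha$ and $\sum c_l^2\le2N/K^2$. They show that the indirect $\psi$ terms of a group have total conditional variance at most $C\kappa^2M(s)^2$. Each term is centered and at least $-Kb(s)$, and $\ell^2Kb(s)=o(M(s))$ by (2). The one-sided Bernstein inequality gives $Z_{ij}^0(s)\ge-C\ell M(s)$. It also shows that the indirect $\psi$ terms of $H_2$ total at least $-o(M(s))$.

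*2) The terms containing $\chi$.* Let $n^\mu$ count the agents of $S^\mu\setminus\{i,j\}$ within $2s_3$ of $i$ or $j$. At most $\ell^{101}$ other agents lie within $3s_3$ of $i$ or $j$, and their labels are uniformly random. Reveal these labels one at a time, after $i$ and $j$. Each is a partner of an earlier one with conditional probability at most $\beta\ell^C$. The same holds when they are revealed in reverse order. Thus $n^\mu\le2\ell$ w.o.p., and $n^\mu\ne0$ with probability at most $\beta\ell^C$.

For $|x^\mu|\le6s_3$, the indirect contribution is at least $-K\psi_0n^\mu|x^\mu|/2s_3$. At most $\ell$ such targets have $n^\mu\ne0$. For $|x^\mu|>6s_3$, reflecting the $3s_3$-neighborhoods of $i$ and $j$ about their centers reverses the contribution, which is therefore symmetric. At most $\beta\ell^CPs+\ell^2$ of these contributions are active and nonzero, and each has size at most $CK\psi_0\ell$.

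By Hoeffding's inequality and (2), the total is at least $-o(M(s))$ for $s\ge s_1$. A single target with $|x^\mu|\le s_1$ contributes at least $-o(\psi_0/K)$.

*3) The remaining terms.* Given the phases of $i$ and $j$, the sum $\sum_{l\ne i,j}g_{il}(x_{il}^\mu)$ is symmetric. By Bernstein's inequality, its size is at most
$$\ell\sqrt{\beta N}+C\ell^2K\psi(s_3)\le\ell^{-20}\psi_0.$$
The same holds at $j$. The contribution of the term containing $y$ is also symmetric and smaller than this. By Hoeffding's inequality and (2), these terms total $o(M(s))$ for $s\ge s_1$.

*4) Expansiveness.* First let $s\ge s_1$. If its interval is not bad, then $Z_{ij}(s)\ge(\eta/2-o(1))M(s)>0$. If it is bad, then an endpoint is heavy, or $s\le s_3$ and the link is flagged, or the interval occurs in $g_{ij}$. In each case the direct terms of $H_2$ supply at least $cKM(s)$. This exceeds the possible loss $C\ell M(s)$.

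Now let $s<s_1$. By steps 2 and 3, (5) bounds the whole contribution of each active target from below. For $s<s_0$, all these contributions are positive. For $s\ge s_0$ in an interval that is not bad,
$$Z_{ij}(s)\ge\eta M(s_0)-C\ell^7\psi_0/K>0.$$
In a bad interval, the link is flagged or has a heavy endpoint. Any active target of $H_2$ then has an additional direct term of at least $K\psi_0/2$, which exceeds the total possible loss $C\ell^7\psi_0$. If $H_2$ has no active target, the link is exposed, and every active target of $H_1$ has such a term. Hence $\lambda$ is expansive, with $Z_{ij}(\frac12)>0$.

*5) The frequencies.* Apart from the term containing $y$, the entries of (4) are at most $N^{1/2+o(1)}$ in size, and they change sign when target $\mu$ is reflected. Hoeffding's inequality gives
$$\langle\lambda,y\rangle\le\big(N^{1+o(1)}-PN^{1/10}\big)\sum_i|y_i|\le0.$$
Proposition 1 completes the proof. ∎

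## IV. ASSIGNING FORMATIONS BELOW CAPACITY

For part (a) we may assume $\alpha=(1-\delta+o(1))\ell/(4\ln\ell)$. Suppose that, for infinitely many $N$, a nontrivial expansive motion exists with probability at least $1/N$. By Proposition 1, it suffices to derive a contradiction.

### A. Mean expansion

Choose such a motion whenever one exists, normalized by $\sum_i\lambda_i^\mu=0$ and $\max|\lambda_i^\mu|=1$. Set $\lambda=0$ otherwise. The choice can be made measurably, since the constraints depend on finitely many order types. By relabeling the agents at random before choosing, we make the joint law of the targets and $\lambda$ invariant under relabeling.

For a deterministic odd function $g$ and for $t\ge0$, put
$$\mathcal L(g)=\mathbb E\sum_\mu g(x_{12}^\mu)\lambda_1^\mu,\qquad s(t)=\tfrac12e^{-t},\qquad\varphi_t=e^{t/2}u_{s(t)},\qquad m(t)=\mathcal L(\varphi_t).$$
Then $\langle\varphi_t,\varphi_{t'}\rangle=e^{-|t-t'|/2}$ in $L^2(\mathbb T)$. For every link, $m(t)=\frac12e^{t/2}\,\mathbb EZ_{ij}(s(t))\ge0$.

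Let $D=N^\eta$ and $W=\eta\ell$. Define $T$ by $s(T)=D^2/N$, so that $s(T+W)=D/N$. Set
$$m_0^2=\frac1W\int_T^{T+W}m(t)^2dt,\qquad m_*=\sup_{0\le t\le T+W}m(t).$$

We first note that $m_*\ge N^{-C}$. Outside an event of probability $O(N^{-5})$, the distances on each link are $N^{-10}$-separated from one another and from $\frac12$. Outside the same event, any two agents in any target have a third at distance at least $\frac1{10}$ from both. If $\lambda\ne0$, some $Z_{ij}$ then has a jump of size at least $\frac12$ at a point $s\ge\frac1{10}$. Being nonnegative, it is at least $\frac12$ on an adjacent interval of length $N^{-10}$. Averaging proves the claim. Consequently, the failure of events that hold w.o.p. can be neglected below.

For a random force field $r=(r_i^\mu)$, write
$$[r]=N^{-2}\,\mathbb E\langle\lambda,r\rangle,\qquad\|r\|=\max_i\Big(\frac1{NP}\sum_\mu(r_i^\mu)^2\Big)^{1/2}.$$
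The field is *balanced* if $\sum_ir_i^\mu=0$ for all $\mu$. It is *based on* a set $U$ of agents if it vanishes outside $U$ and depends only on the phases of $U$.

### B. Cancelling forces with fresh agents

We bound $[r]$ by writing $r$ as $Ag$ plus a smaller field, where $g$ uses links to agents on which $r$ does not depend. These functions $g$ need not be monotone. Since $Z_{ij}\ge0$, a bound on their coefficients in the steps $u_s$ is enough to bound $[Ag]$ in terms of $m$.

**Lemma 4.** *Let $r$ be balanced and based on a set that omits at least $cN$ agents. If $\|r\|\le\rho$ w.o.p., then $|[r]|\le N^{o(1)}\rho m_*$.*

*Proof.* Fix a small $\epsilon>0$ and put $R=\lceil N^\epsilon\rceil$. Let $w_k=u_{k/2R}-u_{(k-1)/2R}$ for $1\le k\le R$, and let $\kappa(x,x')=\sum_kw_k(x)w_k(x')$. Note that $\kappa(x,x)=1$. Let $r$ be based on $U$, and take a set $Q$ of $q\asymp N$ agents outside $U$. For $i\in U$ and $j\in Q$, define
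$$g_{ij}(x)=\frac1q\sum_\nu\kappa(x,x_{ij}^\nu)r_i^\nu.$$
By Hoeffding's inequality, the coefficient of each $w_k$ is $O_\prec(\rho)$. Hence $|[Ag]|\le N^{o(1)}R\rho m_*$.

The terms with $\nu=\mu$ give exactly $r_i^\mu$ at $i\in U$. They give zero at $j\in Q$, since $r$ is balanced. Now consider the other terms. At $i\in U$, they are independent and centered given the phases of $U$ and target $\mu$. For each $\nu$, only $O_\prec(N/R)$ of them are nonzero. By Lemma 1, their sum is $O_\prec(\rho\sqrt{N/R})$.

At $j\in Q$, they form the vector
$$-\frac1q\sum_{\mu\ne\nu}e_\mu h_{\mu\nu},\qquad h_{\mu\nu}=\sum_{i\in U}\kappa(x_{ij}^\mu,x_{ij}^\nu)r_i^\nu.$$
Given the phases of $U$, the kernel $h_{\mu\nu}$ is centered in both $\theta_j^\mu$ and $\theta_j^\nu$. For fixed $\nu$, consider the matrix $(\kappa(x_{ij}^\mu,x_{ij}^\nu))_{\mu\ne\nu,\,i\in U}$. Given target $\nu$ and the phases of $j$, its entries are independent, centered and bounded by one, with variance $1/R$. Its operator norm is $O_\prec(\sqrt{N/R})$ by the matrix Bernstein inequality. Thus $\sum h_{\mu\nu}^2\prec\rho^2N^4/R$, and Lemma 1 applies.

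We conclude that $\|r-Ag\|\prec\rho/\sqrt R$. The new field is balanced and based on $U\cup Q$. After $O(1/\epsilon)$ repetitions with disjoint sets $Q$, the remainder is negligible. Since $\epsilon$ was arbitrary, the lemma follows. ∎

The next lemma loses only a constant factor, and its main term involves only fine scales. Call a field *$\rho$-regular* if
$$\|r\|\le\rho,\qquad|r_i^\mu|\le\rho\sqrt N\,D^{1/10},\qquad\Big|\sum_{i:\,\theta_i^\mu\in I}r_i^\mu\Big|\le\rho\sqrt N\,D^{-1/10}N|I|\tag6$$
for all $i$ and $\mu$, and for all arcs $I$ with $2D\le N|I|\le2D^2$.

**Lemma 5.** *Let $r=r'+r''$ be balanced, with $r'$ and $r''$ based on a set $U$ that omits at least $\eta N$ agents. Suppose that w.o.p. $r'$ is $\rho$-regular and $\|r''\|\le\rho N^{-c}$. Then, for some $c'>0$,*
$$|[r]|\le C\rho\big(\sqrt\alpha\,m_0+N^{-c'}m_*\big).$$

*Proof.* Moving $r'$ into $r''$ when it is not regular, we may assume that it always is. We describe one step, which uses a set $Q$ of $q$ fresh agents and an integer $R$. Both $R$ and $N/q$ will be at most $\ell^C$.

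*1) The couplings.* Let $n=\lfloor RW\rfloor-1$ and $t_k=T+(k+\vartheta)/R$ for $0\le k\le n$. By averaging, choose $\vartheta\in[0,1]$ such that $\sum_km(t_k)\le RWm_0$. Let $w_k$ be $u_{s(t_{k-1})}-u_{s(t_k)}$, normalized in $L^2$. It is a combination of $\varphi_{t_{k-1}}$ and $\varphi_{t_k}$ with coefficients $O(\sqrt R)$. The $w_k$ have disjoint supports, and $p=n^{-1}\sum_kw_k^2$ is a probability density bounded by $N/D$.

To obtain bounded coefficients we use a variant of the classical Riesz product. With $\sigma=\rho\sqrt{NP}$, define for $i\in U$ and $j\in Q$
$$\xi_{ijk}^\nu=\frac{w_k(x_{ij}^\nu)\,r_i'^{\,\nu}}\sigma,\qquad\Pi_{ijk}=\prod_\nu\frac{\exp(\mathrm i\xi_{ijk}^\nu)}{\mathbb E_j\exp(\mathrm i\xi_{ijk}^\nu)},\qquad g_{ij}=\frac\sigma{nq}\sum_k\operatorname{Im}(\Pi_{ijk})\,w_k.$$
Here $\mathbb E_j$ averages over the phases of $j$. The variables $\xi^\nu$ are symmetric, and (6) gives
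$$|\xi^\nu|\le\ell^CD^{-2/5},\qquad\mathbb E_j(\xi^\nu)^2\le D^{1/5}/P,\qquad\sum_\nu\mathbb E_j(\xi^\nu)^2\le1.$$
Therefore $\Pi_{ijk}$ and all its partial products have modulus at most $2$. It follows that
$$|[Ag]|\le\frac{Nq}{N^2}\cdot\frac{C\sigma\sqrt R}{nq}\sum_km(t_k)\le C\rho\sqrt{\alpha R}\,m_0.\tag7$$

*2) A concentration estimate.* Fix $\mu$, and condition on the phases of $U$ and on target $\mu$. Each link has at most one index $k$ with $w_k(x_{ij}^\mu)\ne0$, and we suppress this index. Let $1+\chi_{ij}$ be the product $\Pi_{ij}$ with its factor $\mu$ omitted. Consider coefficients $a_{ij}$ that are fixed by the conditioning and supported on pairs lying, in target $\mu$, in one arc of length $4D^2/N$. We claim that
$$\sum a_{ij}\chi_{ij}\prec\|a\|_2.\tag8$$

Write the factors of $\Pi_{ij}$ as $1+\zeta_{ij}^\nu$, and reveal the targets $\nu\ne\mu$ in turn. The martingale increments have modulus at most $2\sum|a_{ij}\zeta_{ij}^\nu|$, and $|\zeta^\nu|\le C|\xi^\nu|+CD^{1/5}/P$. The arc holds $O_\prec(D^2)$ agents. Call two of them *close* in target $\nu$ if they are within $D^2/N$ there. Since $D^6\le\sqrt N$, only $O_\prec(1)$ pairs are close in any one target $\nu\ne\mu$. Only these pairs can have $\xi^\nu\ne0$. Also $\sum_\nu(\xi_{ij}^\nu)^2\prec1$. By Cauchy–Schwarz, the squared increments sum to $O_\prec(\|a\|_2^2)$, and Lemma 1 gives (8).

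If all the links share one agent, then w.o.p. the conditional second moment of the sum in (8) is at most $4\|a\|_2^2$. Indeed, $\mathbb E_j|\chi_{ij}|^2\le3$, and terms with different $j$ are independent. For $i\ne i'$,
$$\mathbb E_j\chi_{ij}\bar\chi_{i'j}=\prod_{\nu\ne\mu}\big(1+\mathbb E_j\zeta_{ij}^\nu\bar\zeta_{i'j}^\nu\big)-1\prec D^3/N.$$
This holds because the covariances are $O(D^{1/5}/P)$ in the $O_\prec(D^2)$ targets with $|x_{ii'}^\nu|\le2D^2/N$, and $O(D^{2/5}/P^2)$ in the others. The off-diagonal terms are thus negligible.

*3) The forces.* Expanding the factor $\mu$ of the product gives
$$g_{ij}(x_{ij}^\mu)=\frac{p(x_{ij}^\mu)\,r_i'^{\,\mu}}q\,(1+\operatorname{Re}\chi_{ij})+\frac{\sigma w(x_{ij}^\mu)}{nq}\Big(\operatorname{Im}\chi_{ij}+O\big((\xi^\mu)^2+D^{1/5}/P\big)\Big).$$
At $i\in U$, Bernstein's inequality gives $q^{-1}\sum_jp(x_{ij}^\mu)=1+O_\prec(D^{-1/2})$. To treat $j\in Q$, write $p=\sum_kc_k\mathbf 1_{\{|x|\le s(t_k)\}}$, where $\sum_k2s(t_k)|c_k|\le3$. The last condition in (6) then gives
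$$q^{-1}\sum_ip(x_{ij}^\mu)\,r_i'^{\,\mu}\prec\rho\sqrt N\,D^{-1/10}.$$
The terms containing $\operatorname{Re}\chi$ contribute $O_\prec(\rho\sqrt N\,D^{-2/5})$ at each agent, by (8). The remainders contribute $O_\prec(\rho\sqrt N\,D^{-3/10})$. Consequently,
$$\|r'-Ag+f\|\prec\rho D^{-1/10},\tag9$$
where $f$ is the force field of the terms containing $\operatorname{Im}\chi$.

*4) Regularity of $f$.* Put $\tilde\rho=\rho(N/q)\sqrt{\alpha/n}$. At any agent, the squared coefficients of $\operatorname{Im}\chi$ sum to $O_\prec(\tilde\rho^2N)$. Given the phases of $U$, this sum has mean at most $\tilde\rho^2N$. By (8), the entries of $f$ are $O_\prec(\tilde\rho\sqrt N)$, and its sums over the arcs in (6) are $O_\prec(\tilde\rho\sqrt N\sqrt{N|I|})$.

By step 2, $\sum_\mu(f_i^\mu)^2$ has conditional mean at most $5\tilde\rho^2NP$ w.o.p., for every $i\in U\cup Q$. Resampling the phases of $Q$ in one target affects $O_\prec(D^2)$ links at this agent. Each of these links enters $O_\prec(D^2)$ entries. The sum of squares therefore changes by $O_\prec(D^4\tilde\rho^2N)$, and it differs from its conditional mean by $O_\prec(\sqrt P\,D^4\tilde\rho^2N)$. Hence $f$ is $3\tilde\rho$-regular w.o.p.

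*5) Iteration.* Repeat the step with $-f$ in place of $r'$. At step $h=1,\dots,\lceil\ell\rceil$, take $R=h^4$ and $q=\lfloor\eta N/4h^2\rfloor$. Since $\alpha/W\to0$, each step halves the regularity parameter. The costs (7) sum to at most $C\rho\sqrt\alpha\,m_0\sum_hh^22^{-h}$.

After all the forces $Ag$ are subtracted from $r$, the remainder is balanced. By (9), its norm is at most $\rho N^{-c}$ w.o.p. At least $\eta N/2$ agents are still unused, so Lemma 4 finishes the proof. ∎

### C. From fine scales to coarse scales

Now we show that expansion at fine scales forces greater expansion at coarser ones. For $t\ge2$, write $\varphi=\varphi_t$ and $s=s(t)$, and consider the operator
$$S_t\psi=\psi-\varphi^2*\psi+\varphi*\varphi*\psi$$
on odd functions. Its Fourier multiplier is $a_k-|\hat\varphi(k)|^2$, where $a_k=1-\sin(2\pi ks)/(2\pi ks)$. By Cauchy–Schwarz,
$$|\hat\varphi(k)|^2\le2s\int\varphi^2\sin^2(2\pi kx)\,dx\le4sa_k.$$
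The multiplier therefore lies between $(1-4s)a_k$ and $a_k$, and $a_k\asymp\min(1,k^2s^2)$. We may thus define $V_t(g)=\langle g,S_t^{-1}g\rangle$, which is at least $\frac12\|g\|_2^2$.

**Lemma 6.** *Let $t_1,\dots,t_B\in[2,T]$ be spaced at least one apart. Let $g\ne0$ be odd, with $\|g\|_\infty\le\sqrt N\|g\|_2$ and $\mathcal L(g)\ge0$. If $V\ge\max_bV_{t_b}(g)$ and $1\le z\le C\sqrt\alpha$, then*
$$(1-2\eta)\frac{z\,\mathcal L(g)}{\sqrt{2\alpha V}}\le\frac1B\sum_bm(t_b)+Ce^{(z+1)^2/4}\sqrt{\frac\alpha B}\,m_0+N^{-c}m_*.\tag{10}$$

*Proof.* Normalize $\|g\|_2=1$. Take disjoint sets of agents $J$ and $H$, of sizes $\lfloor\eta N\rfloor$ and $\lfloor(1-2\eta)N\rfloor$. We will use monotone couplings inside $J$ to oppose the field $h_i^\mu=\sum_{l\in H}g(x_{il}^\mu)$.

*1) A statistic for each link.* Fix $b$, and let
$$\varphi=\varphi_{t_b},\quad\psi=S_{t_b}^{-1}g,\quad V_b=V_{t_b}(g),\quad\sigma_b^2=2P|H|V_b,\quad\Lambda^\nu(a)=\sum_{l\in H}\psi(a-\theta_l^\nu).$$
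For $i,j\in J$, define $Y_{ij}=\sum_\nu\xi_{ij}^\nu$, where
$$\sigma_b\,\xi_{ij}^\nu=\varphi(x_{ij}^\nu)\big(\Lambda^\nu(\theta_i^\nu)-\Lambda^\nu(\theta_j^\nu)\big)+(\varphi*\Lambda^\nu)(\theta_i^\nu)+(\varphi*\Lambda^\nu)(\theta_j^\nu).$$
This expression is symmetric in $i$ and $j$. Direct integration gives
$$\mathbb E_j\xi_{ij}^\nu=0,\qquad\mathbb E_j\big[\varphi(x_{ij}^\nu)\xi_{ij}^\nu\big]=h_i^\nu/\sigma_b,\qquad\mathbb E(\xi_{ij}^\nu)^2=1/P.\tag{11}$$

For $|x|\le s(t_b)$, the multiplier bounds show that $\psi(\cdot+x)-\psi$ has $L^2$ norm at most $C\sqrt{V_b}$. The identity $\psi=g+(\varphi^2-\varphi*\varphi)*\psi$ then bounds its supremum by $C\sqrt{NV_b}$. By Bernstein's inequality, the corresponding increments of $\Lambda^\nu$ are $O_\prec(\sqrt{NV_b})$. Since $\varphi$ has mean zero, $\varphi*\Lambda^\nu$ is an integral of such increments. Hence
$$\xi_{ij}^\nu\prec\big(1+|\varphi(x_{ij}^\nu)|\big)/\sqrt P\prec1/D.\tag{12}$$

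It follows that $\mathbb E_j(\xi_{ij}^\nu)^2\prec1/P$. Independence of the targets then gives $\sum_\nu\mathbb E_j(\xi_{ij}^\nu)^2=1+O_\prec(P^{-1/2})$, and we also have $\sum_\nu\mathbb E_j|\xi_{ij}^\nu|^3\prec1/D$.

*2) The couplings.* Let $\Gamma$ be a standard Gaussian variable. Take a fixed smooth nonnegative bump on a unit interval, translate it to $[-z-1,-z]$, and scale its height to obtain a function $F$ with $\mathbb EF(\Gamma)=1$. Then
$$z':=-\mathbb EF'(\Gamma)=-\mathbb E\,\Gamma F(\Gamma)\ge z,\qquad\mathbb EF(\Gamma)^2\le Ce^{(z+1)^2/2}.$$
Since $z^2=o(\ell)$, the function $F$ and its derivatives of any fixed order are bounded by $N^{o(1)}$. Put $Y_{ij}^{(\mu)}=Y_{ij}-\xi_{ij}^\mu$. Lindeberg's replacement argument gives
$$\mathbb E_j\Phi(Y_{ij}^{(\mu)})=\mathbb E\Phi(\Gamma)+O_\prec(1/D)\qquad\text{for }\Phi=F,\ F',\ F^2.\tag{13}$$
Restoring the index $b$, define on the links inside $J$
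$$G_{ij}=\frac1B\sum_bF(Y_{ijb})\varphi_{t_b}.$$
The coefficients are nonnegative, so $[AG]\ge0$.

*3) The forces.* In target $\mu$, expand
$$F(Y)=1+\big(F(Y^{(\mu)})-1\big)+\xi^\mu F'(Y^{(\mu)})+O\big(N^{o(1)}(\xi^\mu)^2\big).\tag{14}$$
Multiply by $\varphi(x_{ij}^\mu)$ and sum over $j$. Given the phases of $H$ and $i$, the summands are independent. Under the same conditioning, $Y_{ij}^{(\mu)}$ is independent of $\theta_j^\mu$. By (11)–(13) and Lemma 1, the last two terms of (14) contribute
$$-(|J|-1)z'h_i^\mu/\sigma_b+O_\prec(\sqrt N/D).$$

Subtracting from $h^\mu$ its mean over $J$ changes this expression by only $O_\prec(1)$. Call the centered field $\tilde h$, and set it to zero outside $J$. For distinct $i,i',l$ we have $\mathbb E\lambda_i^\mu g(x_{i'l}^\mu)=0$, as one sees by exchanging $i'$ and $l$. Therefore $\mathbb E\langle\lambda,\tilde h\rangle=(|J|-1)|H|\mathcal L(g)$, and
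$$0\le[AG]=\frac{|J|(|J|-1)}{N^2B}\sum_bm(t_b)-\frac{(|J|-1)^2|H|z'\mathcal L(g)}{N^2B}\sum_b\frac1{\sigma_b}+[r].\tag{15}$$
Here $r$ is balanced and based on $J\cup H$. It differs by a field of norm $O_\prec(1/D)$ from
$$r_i'^{\,\mu}=\sum_jX_{ij}^\mu,\qquad X_{ij}^\mu=\frac1B\sum_b\varphi_{t_b}(x_{ij}^\mu)\big(F(Y_{ijb}^{(\mu)})-1\big).$$

*4) Regularity of $r'$.* Put $\rho^2=Ce^{(z+1)^2/2}/B$ with $C$ large. Since $B\le\ell$, we have $\rho=N^{o(1)}$. Given the phases of $H$ and $i$, the vectors $X_{ij}\in\mathbb R^P$ are independent and centered. By (13) and $\sum_{b,b'}e^{-|t_b-t_{b'}|/2}\le CB$, we have $\mathbb E_j\|X_{ij}\|_2^2\le\rho^2P/2$ w.o.p.

Moreover, $\|X_{ij}\|_2^2\prec P$, and $\langle X_{ij},X_{ij'}\rangle\prec P/D$ for $j\ne j'$. To prove the latter bound, replace $Y^{(\mu)}$ by $Y$ using (12), and apply Bernstein's inequality in the form
$$\sum_\mu\varphi_{t_b}(x_{ij}^\mu)\varphi_{t_{b'}}(x_{ij'}^\mu)\prec\sqrt P+N/D^2.$$
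Lemma 1, applied to the diagonal and off-diagonal parts of $\|\sum_jX_{ij}\|_2^2$, now gives $\|r'\|\le\rho$ w.o.p. It also gives $r_i'^{\,\mu}\prec\sqrt N$.

For sums over an arc $I$, condition on the phases of $H$ and on target $\mu$. Decompose $F(Y_{ij}^{(\mu)})-1$ into a constant, a centered function of the phases of $i$, one of the phases of $j$, and a kernel centered in both. The first three parts are $O_\prec(1/D)$ by (13). By Lemma 1 and the oddness of $\varphi$, they contribute $O_\prec(\sqrt N/D)$ to each entry of $r'$. The last part contributes $O_\prec(\sqrt N\sqrt{N|I|})$ to the sum over $I$, again by Lemma 1.

Thus $r'$ is $\rho$-regular w.o.p. Lemma 5 bounds $[r]$, and (15) yields (10). ∎

### D. Proof of Theorem 1(a)

We use Lemma 6 twice, first to limit the growth of $m$ and then to force it.

Take $B=1$, $t_1=2$ and $g=\varphi_t$ with $0\le t\le T+W$. Then $V_2(g)\le C$. If $z$ is a sufficiently large multiple of $\sqrt\alpha$, (10) gives $3m(t)\le m_*+e^{C\alpha}m_0+N^{-c}m_*$. Taking the supremum over $t$,
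$$m_*\le e^{C\alpha}m_0.\tag{16}$$
In particular $m_0>0$. Since $\alpha=o(\ell)$, the last term of (10) is $o(m_0)$.

For $0\le t\le T$, put
$$E(t)=\int_t^{T+W}m(t')^2dt',\qquad X(t)=\ln\frac{E(t)}{\alpha m_0^2}.$$
Then $X(T)=\ln(W/\alpha)\to\infty$, whereas (16) gives $X(t)\le C\alpha$ for all $t$.

Now take $g=\int_t^{T+W}m(t')\varphi_{t'}\,dt'$. We have $\mathcal L(g)=E(t)$. Since $\int_{\mathbb R}e^{-|t'|/2}dt'=4$, we also have $\|g\|_2^2\le4E(t)$. The function $|g|$ is maximal throughout $0<|x|\le D/N$, so $\|g\|_\infty\le\sqrt N\|g\|_2$.

We claim that there is a constant $d\ge2$ such that
$$V_{t'}(g)\le4(1+\eta)E(t)\qquad\text{for }d\le t'\le t-d.\tag{17}$$
Write $s=s(t')$, and fix a large constant $a$. The frequencies $|k|\ge a/s$ contribute at most $\|g\|_2^2/((1-4s)(1-1/a))$. At lower frequencies, the multiplier is at least $c_ak^2s^2$, and
$$|\hat g(k)|\le2\pi|k|\int|xg(x)|\,dx\le C|k|e^{-3t/2}\sqrt{E(t)}.$$
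These frequencies contribute at most $C_ae^{-3d}E(t)$. Choosing first $a$ and then $d$ proves (17).

Set
$$L=\min\big(X(t),\eta^2\alpha/d\big),\qquad z^2=2(1-\eta)L,\qquad B=\lceil4\eta\alpha/L\rceil,$$
and suppose that $t-d-B\ge d$. Since $L\to\infty$, we have $e^{(z+1)^2/4}\sqrt{\alpha/B}=o(e^{X(t)/2})$. The last two terms of (10) are therefore negligible compared with its left side. Apply (10) with $t_b=t-d-b+\vartheta$, and average over $\vartheta\in[0,1]$. This gives
$$\frac1B\int_{t-d-B}^{t-d}m\ge(1-O(\eta))\,z\sqrt{\frac{E(t)}{8\alpha}}.$$
By Cauchy–Schwarz,
$$E(t-d-B)-E(t)\ge(1-O(\eta))\frac{BL}{4\alpha}E(t).$$
Thus a step of length $d+B\le(1+O(\eta))4\eta\alpha/L$ raises $X$ by at least $\eta'=(1-O(\eta))\eta$.

Start at $t=T$ and repeat this step. After $k$ steps, $X\ge1+k\eta'$. The bound $X\le C\alpha$ is therefore violated after $O(\alpha)$ steps, provided that $t$ stays above $d$. The total length of these steps is at most
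$$(1+O(\eta))\,4\eta\alpha\sum_{0\le k\le C\alpha}\Big(\frac1{1+k\eta'}+\frac d{\eta^2\alpha}\Big)\le(1+O(\eta))\,4\alpha\ln\alpha+C\alpha.$$
This is at most $(1-\delta+O(\eta))\ell$ for large $N$. For small $\eta$, it is less than $T-d=(1-2\eta)\ell-O(1)$. All the steps are therefore available, and we have a contradiction. ∎

## V. CONCLUSION

We have shown that all-to-all reciprocal repulsive coupling can hold $(1+o(1))N\ln N/(4\ln\ln N)$ uniformly random formations on the circle, and no more. Each assigned formation attracts every state with the same cyclic order. The capacity is superlinear in $N$, yet it is a vanishing fraction of what the degrees of freedom suggest. The obstruction is collective: it is a motion that evens out the density of the agents at all scales.

The result is asymptotic, and its error terms decay slowly. It gives no bound on the slopes of the couplings, and the other cyclic orders still contain formations that were not prescribed. The proofs use the complete graph and the barrier at zero separation. The reciprocal capacity for attractive barriers and for general graphs is not determined here.
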